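# The Price of Determinism in Online Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online clustering game of Rakhlin, Abernethy and Bartlett, in which $K$ objects are revealed one coordinate at a time and must be clustered before each coordinate is seen. A randomized learner can match the best fixed clustering into $m$ groups. We determine how much is lost by a deterministic learner that may use $k\ge m$ groups. The optimal competitive ratio is $\Theta(K/(k-m+1))$ for the medoid cost and $\Theta(k/(k-m+1))$ for the centroid cost, and the latter is exactly $m$ when $k=m$. An efficient algorithm, Thin Map Prediction (TMP), attains both orders. It rests on a rounding theorem: every feasible point of the $m$-means semidefinite relaxation can be rounded to a single clustering into $2m$ groups whose cost is at most a constant times the relaxed cost *on every data set at once*.

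## 1. Introduction

Online learners usually protect themselves against an adversary by keeping their next decision secret. Rakhlin et al. (2007) take this approach to clustering. On each round their learner maps $K$ objects to at most $m$ prototypes, sees one more coordinate of every object, and pays the distortion of its map on that coordinate. Drawing the map from an exponentially weighted distribution gives vanishing per-round regret. They motivate the random draw with an example, having three objects and two clusters, on which following the leader pays twice the optimum.

The example leaves a question. Is the factor of two the whole price of giving up the random draw? If the price grows with the problem, can a few spare clusters make up for it? The question arises whenever the environment can react to the current map, as in the following situations.

1. **Published groupings.** Agents are told which representative speaks for them before they choose their next positions.
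2. **Monitoring.** A few sensors stand in for the rest, and an intruder can see which ones.
3. **Reproducible feature selection.** The selected features must be a fixed function of the data observed so far.

The closest result we know is due to Fotakis et al. (2021). They place $m$ centers in a fixed, known metric space before the clients appear, and show that the deterministic ratio lies between $m+1$ and $6m$. Like them, we round the iterates of a no-regret algorithm on a relaxation. Their rounding uses the metric, however, and in our game the metric is chosen after the rounding. For online PCA, Warmuth and Kuzmin (2008) show that deterministic learners lose a multiplicative factor. To our knowledge the ratio for the present game has not been studied.

What we need is one map whose cost is dominated, for all data, by the average cost of a given distribution over maps. This is an analogue of a spectrally thin tree (Harvey & Olver, 2014; Anari & Oveis Gharan, 2015) or a thin matching (Anari et al., 2023). A thin forest does not suffice, because each object must be sent directly to its prototype. A standard trace argument gives the factor $K-1$, but it does not benefit from spare clusters.

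We find the optimal ratio, up to a universal constant, for all $K$, $m$ and $k$, and give an efficient algorithm that attains it. For the centroid cost it does not depend on the number of objects, and its form is that of the paging ratio of Sleator and Tarjan (1985). No logarithmic factors appear, although we show that nearly logarithmic losses are unavoidable for general metrics. As a by-product we obtain a coarsening theorem for arbitrary weighted graphs.

## 2. Formal Setting

Fix $1\le m\le k<K$, and let

$$\Pi_m=\{\pi:[K]\to[K]\ \text{ s.t. }\ |\mathrm{image}(\pi)|\le m\}.$$

The *clusters* of $\pi$ are its nonempty fibers. Let $P_\pi$ be the orthogonal projection that replaces each entry of a vector by its cluster average, and let $\delta_i$ be the $i$th standard basis vector.

On round $t\in[T]$ the learner announces $\pi^t\in\Pi_k$. The environment then chooses $v^t\in[0,1]^K$, and the learner pays $(v^t)^\top M_{\pi^t}v^t$. We consider two costs:

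$$\begin{aligned}
\text{medoid:}&\quad M_\pi=\sum_i(\delta_i-\delta_{\pi(i)})(\delta_i-\delta_{\pi(i)})^\top,&& v^\top M_\pi v=\sum_i(v_i-v_{\pi(i)})^2;\\
\text{centroid:}&\quad M_\pi=I-P_\pi,&& v^\top M_\pi v=\|v-P_\pi v\|^2 .
\end{aligned}$$

The first is the cost of Rakhlin et al. (2007) with squared distortion. The second sums over rounds to the usual $k$-means objective. Other distortions are treated in Section 5.2.

Write $\hat C^T$ for the learner's cumulative loss and $C^T_\pi$ for that of a fixed map. The *price of determinism* is the infimum of all $\alpha$ for which a deterministic learner, given $T$, can guarantee

$$\hat C^T\le\alpha\min_{\pi\in\Pi_m}C^T_\pi+o(T)$$

uniformly over all sequences. We denote it by $\alpha_{\rm med}$ or $\alpha_{\rm cen}$.

All constants hidden in $O(\cdot)$ are universal. A procedure is *efficient* if it is deterministic and uses polynomially many arithmetic operations, eigendecompositions and semidefinite programs of polynomial size. We do not track bit lengths.

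**Theorem 2.1** *For all $1\le m\le k<K$,*

$$\frac{K}{3(k-m+1)}\le\alpha_{\rm med}\le O\!\left(\frac{K}{k-m+1}\right),\qquad
\frac{k}{k-m+1}\le\alpha_{\rm cen}\le O\!\left(\frac{k}{k-m+1}\right).$$

*Each upper bound $\alpha$ is attained by an efficient algorithm with additive term $O(\alpha K^2\sqrt T)$. If $k=m$, then moreover $\alpha_{\rm cen}=m$ and $m\le\alpha_{\rm med}\le K-1$.*

Thus the factor of two in the three-object example is exactly the price of determinism for $K=3$ and $m=k=2$. In larger problems the two costs behave very differently. Doubling the number of centroids always brings the price down to a constant, whereas a constant price for medoids takes $\Omega(K)$ spare prototypes.

Sections 3 and 4 prove the upper bounds, and Section 5.1 proves the lower bounds.

## 3. Thin Map Prediction Algorithm

A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. We call it connected if its weighted graph is connected. Every $M_\pi$ is a Laplacian.

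The semidefinite relaxation of $m$-means (Peng & Wei, 2007) has feasible set

$$\mathcal P_m=\{P\succeq0:\ P_{ij}\ge0,\ P\mathbf 1=\mathbf 1,\ \operatorname{tr}P\le m\}.$$

Its members satisfy $P\preceq I$. Define the convex sets

$$\begin{aligned}
\mathcal K_{\rm cen}&=\{I-P:\ P\in\mathcal P_m\},\\
\mathcal K_{\rm med}&=\{L\text{ Laplacian}:\ \operatorname{tr}L\le2K,\ L\succeq I-P\text{ for some }P\in\mathcal P_m\}.
\end{aligned}$$

Each contains the corresponding $M_\pi$ for all $\pi\in\Pi_m$. For medoids this holds because the centroid is the best center of a cluster.

**Theorem 3.1** *Let $m\ge1$ be real and let $k$ be an integer with $m<k+1\le K$.*

*(a) For connected $L\in\mathcal K_{\rm med}$, one can efficiently find $\pi\in\Pi_k$ whose medoid matrix satisfies $M_\pi\preceq O\big(\frac{K}{k-m+1}\big)L$.*

*(b) For connected $L\in\mathcal K_{\rm cen}$, one can efficiently find $\pi\in\Pi_k$ with $I-P_\pi\preceq O\big(\frac{k}{k-m+1}\big)L$.*

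We postpone the proof to Section 4 and first describe the learner. Let $\mathcal K$ be either set, and let $L_0=I-\mathbf 1\mathbf 1^\top/K$, which belongs to both.

**Algorithm 1** Thin Map Prediction (TMP)

1. Set $L^1=L_0$. For $t=1,\dots,T$, repeat steps 2–4.
2. Apply Theorem 3.1 to $(1-1/T)L^t+L_0/T$ and announce the resulting map $\pi^t$.
3. Observe $v^t$.
4. Let $L^{t+1}$ be the Frobenius projection of $L^t-v^t(v^t)^\top/\sqrt T$ onto $\mathcal K$.

Let $\alpha$ be the factor in Theorem 3.1. The loss on round $t$ is at most $\alpha\big((v^t)^\top L^tv^t+K/T\big)$, whatever $v^t$ is. Step 4 is online gradient descent on a set of diameter $O(K)$ with gradients of norm at most $K$. Its regret is therefore $O(K^2\sqrt T)$ (Zinkevich, 2003). Summing over rounds gives the efficient upper bounds of Theorem 2.1.

For the sharper constants at $k=m$ we give up efficiency and keep exponential weights over $\Pi_m$. Their weighted average loss has regret $o(T)$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). It suffices to round the weighted average $L=\mathbb E M_\pi$. We work on $\mathbf 1^\perp$, where $L$ is invertible because the constant maps have positive weight.

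For medoids, $\mathbb E\operatorname{tr}(L^{-1}M_\pi)=K-1$, so some $\pi\in\Pi_m$ has $M_\pi\preceq(K-1)L$.

For centroids, put $B=L^{-1}-I\succeq0$. On $\mathbf 1^\perp$ we have $\mathbb E\operatorname{tr}(BM_\pi)=\operatorname{tr}(I-L)\le m-1$. Choose $\pi\in\Pi_m$ with $\operatorname{tr}(BM_\pi)\le m-1$. Since $M_\pi$ is a projection,

$$\|L^{-1/2}M_\pi L^{-1/2}\|=\|M_\pi(I+B)M_\pi\|\le1+\operatorname{tr}(BM_\pi)\le m .$$

Hence $M_\pi\preceq mL$.

## 4. A General Rounding Problem

Both parts of Theorem 3.1 follow from a statement about objects placed on the vertices of a graph.

**Theorem 4.1** *Let $L$ be a connected Laplacian on a set $V$ of $n$ vertices. Let $\sigma:[K]\to V$ be onto, and put $w_a=|\sigma^{-1}(a)|$ and $W=\operatorname{diag}(w)$. For $1\le k<n$, let $z$ be the sum of the $k+1$ smallest eigenvalues of $W^{-1/2}LW^{-1/2}$. One can efficiently find $\pi:[K]\to V$ with $|\mathrm{image}(\pi)|\le k$ and*

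$$\sum_{i=1}^K(x_{\sigma(i)}-x_{\pi(i)})^2\le O(n/z)\,x^\top Lx\qquad\text{for all }x\in\mathbb R^V .$$

Theorem 3.1(a) is the case in which $\sigma$ is the identity, since $L\succeq I-P$ implies $z\ge k+1-m$.

To prove Theorem 4.1 we choose the prototypes, assign objects to them by a random walk, and then fix one outcome of the assignment. We begin with the tool for the last step.

### 4.1. Fixing an Outcome

We use two known results.

* (Marcus et al., 2015, Theorem 1.4.) Let $\xi_i$ be independent, finitely supported random vectors with $\sum_i\mathbb E\xi_i\xi_i^\top=I$ and $\mathbb E\|\xi_i\|^2\le\epsilon$. Then $\|\sum_i\xi_i\xi_i^\top\|\le(1+\sqrt\epsilon)^2$ with positive probability.
* (Jadbabaie et al., 2026, Section 5.1.) Given matrices $A_i\succeq0$ of trace at most $\epsilon$, one can find in deterministic polynomial time signs with $\|\sum_i\pm A_i\|=O\big(\sqrt{\epsilon\|\sum_iA_i\|}\big)$.

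The second is needed only for efficiency. For its rank-one case see also Ezeunala and Jiang (2026) and Kathuria (2026).

**Lemma 4.2** *Suppose finitely supported random vectors satisfy $\sum_i\mathbb E\xi_i\xi_i^\top\preceq aI$ and $\mathbb E\|\xi_i\|^2\le a$. One can efficiently choose a value $y_i$ of each $\xi_i$ so that $\sum_iy_iy_i^\top\preceq O(a)I$.*

*Proof.* Existence follows from the first result after padding the sum to $aI$ with short deterministic vectors.

For the algorithm, condition each $\xi_i$ on $\|\xi_i\|^2\le2a$, which at most doubles its probabilities. Let $2^b$ be the least power of two bounding the support sizes. List a value of probability $p$ exactly $\lfloor2^{b+1}p\rfloor$ times, and truncate each list to length $2^b$. When the lists have length $2^j$, write $a2^j\beta_j$ for the norm of the sum of $yy^\top$ over all their entries. Then $\beta_b\le4$.

To halve the lists, split each into pairs $(y,y')$ and apply the second result to the block matrices $yy^\top\oplus y'y'^\top$, whose traces are at most $4a$. Keep $y$ if the sign is positive and $y'$ otherwise. The new sum differs from half the old one by $O(a\sqrt{2^j\beta_j})$ in norm. Hence $\sqrt{\beta_{j-1}}\le\sqrt{\beta_j}+O(2^{-j/2})$, and $\beta_0=O(1)$. ∎

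### 4.2. Choosing the Prototypes

Let $S\subseteq V$ be nonempty, and let $q\ge0$ be a vector vanishing on $S$. Let $G_{S,q}$ be the inverse of the principal submatrix of $L+\operatorname{diag}(q)$ on $V\setminus S$, padded with zeros, and write $G_S=G_{S,0}$. For a matrix $G$ and $s\in V$, define

$$h_s(G)=\delta_s-GL\delta_s,\qquad e_s(G)=(Lh_s(G))_s .$$

Both are affine in $G$. We omit the argument when $G=G_S$.

The following facts are standard (Lyons & Peres, 2016, Chapter 2). The matrices $G_{S,q}$ are entrywise nonnegative, and $G_S$ decreases entrywise as $S$ grows. If $s\notin S$, then $h_s=0$ and $e_s=0$. If $s\in S$, then $h_s(a)$ is the probability that the random walk from $a$ first meets $S$ at $s$, and $e_s=h_s^\top Lh_s$.

The next lemma finds a set that is quickly reached from *every* vertex, but whose members are weakly connected to one another. The second property will bound its size. Inequalities between vectors are entrywise.

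**Lemma 4.3** *For positive vectors $w,\mu$ on $V$, there is a nonempty $S\subseteq V$ with*

$$G_S\,\mu\le8\cdot\mathbf 1\qquad\text{and}\qquad\sum_{s\in S}\frac{e_s}{w_s}\le12\sum_{a\in V}\frac{\mu_a}{w_a}.$$

*Proof.* We first observe that for every affine real function $\Theta$ of a matrix, one can efficiently find $S'\supseteq S$ with

$$\Theta(G_{S'})\le\Theta(G_{S,q}).\tag{1}$$

Indeed, by the Sherman–Morrison formula, $G_{S,q}$ moves along a line segment as one entry $q_a$ runs from $0$ to $\infty$. The far endpoint corresponds to adding $a$ to $S$. We move to the better endpoint, one vertex at a time. (This derandomizes the root set of a random spanning forest, whose hitting times were studied by Avena and Gaudillière (2018).)

Define the potential

$$\Psi(S,q)=\sum_{s\in V}\frac{e_s+2\langle q,h_s\rangle+10q_s}{w_s}.$$

Given $S'\supseteq S$, put $q'_a=2q_a$ if $(G_{S'}q)_a>4$, and $q'_a=0$ otherwise. Note that $q'$ vanishes on $S'$. We claim that $S'$ can be chosen so that $\Psi(S',q')\le\Psi(S,q)$.

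Let $\hat q(G)_a=q_a(Gq)_a/2$. Then $q'\le2q$ and $q'\le\hat q(G_{S'})$. Also $h_s(G_{S'})\le h_s$ for $s\in S$. Therefore $\Psi(S',q')\le\Theta(G_{S'})$, where $\Theta$ is the affine function

$$\Theta(G)=\sum_{s\in S}\frac{e_s(G)+2\langle\hat q(G),h_s\rangle}{w_s}+\sum_{s\notin S}\frac{e_s(G)+4\langle q,h_s(G)\rangle+10\,\hat q(G)_s}{w_s}.$$

Now evaluate $\Theta$ at $G=G_{S,q}$. The row sums of the submatrix being inverted are at least the entries of $q$. Hence $Gq\le\mathbf 1$ and $\hat q(G)\le q/2$.

* For $s\in S$, the number $e_s(G)$ is the minimum of $f^\top(L+\operatorname{diag}(q))f$ over all $f$ that agree with $\delta_s$ on $S$. Taking $f=h_s$ gives $e_s(G)\le e_s+\langle q,h_s\rangle$. The numerator for $s$ is thus at most $e_s+2\langle q,h_s\rangle$.
* For $s\notin S$, we have $GL\delta_s=\delta_s-q_sG\delta_s$, so $h_s(G)=q_sG\delta_s$. It follows that $\langle q,h_s(G)\rangle=q_s(Gq)_s\le q_s$ and $e_s(G)=q_s(1-q_sG_{ss})\le q_s$. The numerator for $s$ is at most $q_s+4q_s+5q_s$.

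So $\Theta(G_{S,q})\le\Psi(S,q)$, and (1) proves the claim.

Start from $S_0=\{s_0\}$, where $s_0$ maximizes $w$, and let $q^0$ equal $\mu$ off $s_0$. Here $h_{s_0}=\mathbf 1$ and $e_{s_0}=0$, so $\Psi(S_0,q^0)\le12\sum_a\mu_a/w_a$. Iterating the claim gives increasing sets $S_j$ and vectors $q^j=2^j\mu\mathbf 1_{U_j}$, where the sets $U_j$ decrease. If $a\in U_j$, then

$$10\cdot2^j\mu_a/w_a\le\Psi(S_j,q^j)\le12\sum_b\mu_b/w_b.\tag{2}$$

Thus $U_j$ eventually becomes empty. Let $S$ be the set at that stage. The bound on $\Psi$ gives the second conclusion.

For the first, let $\mu^j$ be the restriction of $\mu$ to $U_j\setminus U_{j+1}$. On that set,

$$G_{S_{j+1}}\mu^j\le2^{-j}G_{S_{j+1}}q^j\le4\cdot2^{-j}.$$

The function $G_{S_{j+1}}\mu^j$ vanishes on $S_{j+1}$ and is harmonic at all remaining vertices. By the maximum principle it is at most $4\cdot2^{-j}$ everywhere. Hence $G_S\mu\le\sum_jG_{S_{j+1}}\mu^j\le8\cdot\mathbf 1$. ∎

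### 4.3. Assigning the Objects

We now prove Theorem 4.1. Let $c_{ab}=-L_{ab}$ be the edge weights, let $R(a,b)$ be the effective resistance, and put $\rho_a=\sum_{b\ne a}c_{ab}R(a,b)$. Recall that $R$ is a metric, and that $\sum_a\rho_a=2(n-1)$ by Foster's theorem.

Set $\theta=288n/z$ and apply Lemma 4.3 with $\mu=8(w+\rho)/\theta$. Since $w_a\ge1$, we obtain

$$G_S(w+\rho)\le\theta\mathbf 1,\qquad\sum_{s\in S}\frac{e_s}{w_s}\le\frac{96(3n-2)}{\theta}<z.\tag{3}$$

By (2), the construction takes $O(\log n)$ stages.

*The number of prototypes.* Let $B$ have columns $W^{1/2}h_s/\sqrt{w_s}$ for $s\in S$. Its rows indexed by $S$ form an identity matrix, so $BB^\top$ dominates a projection of rank $|S|$. Consequently

$$\sum_{s\in S}e_s/w_s=\operatorname{tr}(W^{-1/2}LW^{-1/2}BB^\top)$$

is at least the sum of the $|S|$ smallest eigenvalues of $W^{-1/2}LW^{-1/2}$. By (3), $|S|\le k$.

*The expected cost.* Send each object at $a$ to $s\in S$ with probability $h_s(a)$. By the definition of $h_s$, every function $f$ on $V$ satisfies

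$$f-\sum_{s\in S}f_sh_s=G_SLf.\tag{4}$$

Given $x$, let $g=\sum_sx_sh_s$ and $y=x-g$. Then $y$ vanishes on $S$ and $Lg$ vanishes off $S$, so $x^\top Lx=y^\top Ly+g^\top Lg$. Moreover,

$$\sum_sh_s(a)(x_a-x_s)^2=y_a^2+\nu_a,\qquad\text{where }\ \nu=\sum_sx_s^2h_s-g^2$$

and $g^2$ is the entrywise square.

The nonnegative matrix $G_SW$ has row sums at most $\theta$, and hence spectral radius at most $\theta$. This gives $\sum_aw_ay_a^2\le\theta\,y^\top Ly$.

Off $S$ we have $-L(g^2)=\gamma$, where $\gamma_a=\sum_{b\ne a}c_{ab}(g_a-g_b)^2$. Applying (4) to $g^2$ gives $\nu=G_S\gamma$. Therefore $\langle w,\nu\rangle=\langle G_Sw,\gamma\rangle\le2\theta\,g^\top Lg$. Altogether,

$$\sum_aw_a\sum_sh_s(a)(x_a-x_s)^2\le2\theta\,x^\top Lx.\tag{5}$$

*The size of one move.* Fix $a$ and take $f=R(a,\cdot)$. The triangle inequality gives $|Lf|\le\rho$. Evaluating (4) at $a$, we find

$$\sum_sh_s(a)R(a,s)\le(G_S\rho)_a\le\theta.\tag{6}$$

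Finally, let $\xi_i$ equal $(L^+)^{1/2}(\delta_{\sigma(i)}-\delta_s)$ with probability $h_s(\sigma(i))$, where $L^+$ is the pseudoinverse. The squared norm of this value is $R(\sigma(i),s)$. By (5) and (6), Lemma 4.2 applies with $a=2\theta$. The chosen values define a map $\pi:[K]\to S$ with the required bound. ∎

### 4.4. Removing the Number of Objects

For centroids we first compress the $K$ objects into $O(m)$ groups.

**Lemma 4.4** *If $P\in\mathcal P_m$ and $L=I-P$ is connected, one can efficiently find a map $\sigma$ with $O(m)$ clusters and $I-P_\sigma\preceq O(1)L$.*

*Proof.* Let $U$ have columns $\psi/\sqrt\lambda$, where $(\lambda,\psi)$ runs over orthonormal eigenpairs of $L$ with $0<\lambda\le1/2$. The number $r$ of columns is at most $D=\lceil2m\rceil$, because $\operatorname{tr}P\le m$. If $r=0$, a constant map works, so assume $r\ge1$.

Let $u_i\in\mathbb R^r$ be the rows of $U$, let $p_j$ be the columns of $P$, and set

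$$Q=P^2=\sum_jp_jp_j^\top,\qquad A_j=\tfrac12\sum_iP_{ij}(u_i-u_j)(u_i-u_j)^\top .$$

Then $\operatorname{tr}Q\le D$, $I-Q\preceq2L$, and $\sum_jA_j=U^\top LU=I$.

*Step 1: candidate centers.* We find weights $\omega_j\ge0$, supported on a set $F$ of size at most $8D$, such that

$$I\preceq4L+\sum_j\omega_jp_jp_j^\top,\qquad\sum_j\omega_jA_j\preceq9I.\tag{7}$$

We use the barrier method of Batson et al. (2012), with two families as in Boutsidis et al. (2014) and higher-rank terms as in de Carli Silva et al. (2016).

We maintain matrices $X,Y\succ0$ with $\operatorname{tr}(QX^{-1})\le D$ and $\operatorname{tr}Y^{-1}\le D$, starting from $X=I_K$ and $Y=I_r$. In one iteration, put $\tilde X=X-Q/(4D)$ and $\tilde Y=Y+I/D$. The invariant gives $Q\preceq DX$, so $\tilde X\succeq\frac34X$. By the resolvent identity,

$$0<\Delta:=\operatorname{tr}\big(Q(\tilde X^{-1}-X^{-1})\big)\le\frac{\operatorname{tr}\big((Q\tilde X^{-1})^2\big)}{4D},\qquad
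\Gamma:=\operatorname{tr}(Y^{-1}-\tilde Y^{-1})\ge\frac{\operatorname{tr}\tilde Y^{-2}}{D}.$$

Define

$$\ell_j=\frac{p_j^\top\tilde X^{-1}Q\tilde X^{-1}p_j}{\Delta}-p_j^\top\tilde X^{-1}p_j,\qquad
b_j=\frac{\operatorname{tr}(\tilde Y^{-2}A_j)}{\Gamma}+\operatorname{tr}(\tilde Y^{-1}A_j).$$

Then $\sum_j\ell_j\ge4D-4D/3>2D\ge\sum_jb_j$. Choose $j$ with $\ell_j>b_j$, add $1/\ell_j$ to $\omega_j$, and set

$$X\leftarrow\tilde X+p_jp_j^\top/\ell_j,\qquad Y\leftarrow\tilde Y-A_j/\ell_j .$$

By Sherman–Morrison, $\operatorname{tr}(QX^{-1})$ returns to its previous value. The matrix $H=\tilde Y^{-1/2}A_j\tilde Y^{-1/2}/\ell_j$ has trace less than one, so $0\prec(I-H)^{-1}\preceq I+H/(1-\operatorname{tr}H)$. Hence the new $Y$ is positive definite and $\operatorname{tr}Y^{-1}\le\operatorname{tr}\tilde Y^{-1}+\Gamma$. Both invariants are preserved.

After $8D$ iterations, $X=I-2Q+\sum_j\omega_jp_jp_j^\top$ and $Y=9I-\sum_j\omega_jA_j$. Their positivity, together with $I-Q\preceq2L$, gives (7).

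*Step 2: a fractional assignment.* Let $Z\succeq0$ be an $r\times r$ matrix of trace one, and put $f_i=\min_{j\in F}\|Z^{1/2}(u_i-u_j)\|$. Distance to a set is 1-Lipschitz, so $f^\top Lf\le\operatorname{tr}(ZU^\top LU)=1$. For $j\in F$, Jensen's inequality gives

$$\langle p_j,f\rangle^2\le\sum_iP_{ij}f_i^2\le2\operatorname{tr}(ZA_j).$$

By (7), $\|f\|^2\le4+18=22$. This holds for every $Z$. The minimax theorem therefore gives random elements $\sigma(i)\in F$ such that the vectors $\xi_i=u_i-u_{\sigma(i)}$ satisfy $\sum_i\mathbb E\xi_i\xi_i^\top\preceq22I$. Their distributions can be found by a semidefinite program.

*Step 3: rounding.* Taking traces shows that at most $r$ objects have $\mathbb E\|\xi_i\|^2>22$. Set $\sigma(i)=i$ for these, and apply Lemma 4.2 to the others. The resulting map has at most $9D$ clusters, and for every $x\in\mathbb R^r$,

$$\|(I-P_\sigma)Ux\|^2\le\sum_i\langle x,u_i-u_{\sigma(i)}\rangle^2=O(\|x\|^2).$$

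Write any $v$ as $c\mathbf 1+Ux+v'$, with $v'$ in the span of the eigenvectors having $\lambda>1/2$. Then $v^\top Lv\ge\|x\|^2+\|v'\|^2/2$, while $\|(I-P_\sigma)v\|\le O(\|x\|)+\|v'\|$. ∎

We can now prove Theorem 3.1(b). Let the map $\sigma$ of Lemma 4.4 have $n=O(m)$ clusters. If $n\le k$, we are done. Otherwise let $E$ be the $K\times n$ indicator matrix of the clusters, so that $W=E^\top E$. The matrix $L'=E^\top LE$ is the Laplacian of the contracted graph, which is connected.

The matrix $J=EW^{-1/2}$ has orthonormal columns, and $W^{-1/2}L'W^{-1/2}=I-J^\top PJ$. Since $J^\top PJ\succeq0$ has trace at most $m$, Theorem 4.1 applies to $L'$ with $z\ge k+1-m$. Let $\pi$ be the map it returns.

Given $v$, let $x$ be the vector of its averages over the clusters of $\sigma$. Using $L\preceq I$,

$$x^\top L'x=(P_\sigma v)^\top L(P_\sigma v)\le2v^\top Lv+2\|v-P_\sigma v\|^2=O(v^\top Lv).$$

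Therefore

$$\|v-P_\pi v\|^2\le\sum_i(v_i-x_{\pi(i)})^2\le2\|v-P_\sigma v\|^2+O(n/z)\,x^\top L'x=O\!\left(1+\frac{m}{k+1-m}\right)v^\top Lv .$$

The factor in parentheses equals $(k+1)/(k+1-m)$, which completes the proof. ∎

## 5. Lower Bounds and Applications

### 5.1. Matching Adversaries

For each lower bound $\beta$, we fix a distribution over comparators in $\Pi_m$. We then answer every $\pi\in\Pi_k$ with a coordinate on which $\pi$ pays at least $1/4$, and at least $\beta$ times the average comparator. This gives $\hat C^T\ge T/4$ and $\hat C^T\ge\beta\min_{\pi\in\Pi_m}C^T_\pi$, so the price is at least $\beta$. The argument also applies to a randomized learner whose map is visible.

*Medoids.* The loss of $\pi$ on $v=\delta_j$ is

$$\deg(j)=\mathbf 1[\pi(j)\ne j]+|\{i\ne j:\pi(i)=j\}| .$$

The first adversary imitates paging. The comparator fixes a uniformly random $(m-1)$-subset of $[k]$ and sends every other object to $K$. Some $j\in[k]$ has $\deg(j)\ge1$, since otherwise $\pi$ would fix all of $[k]$ and need a further prototype for $K$. On $\delta_j$ the average comparator pays $(k-m+1)/k$. Thus $\alpha_{\rm med}\ge k/(k-m+1)$.

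For the second adversary, the comparator fixes the objects in $[m-1]$ and sends all the others to one of their number, chosen uniformly. If some $j\in[m-1]$ has $\deg(j)\ge1$, we play $\delta_j$ and the comparators pay nothing.

Otherwise $\pi$ maps the remaining objects into at most $k-m+1$ of themselves. It moves at least $K-k$ objects, so some $j\ge m$ has $\deg(j)\ge(K-k)/(k-m+1)$. On $\delta_j$ the average comparator pays $2(K-m)/(K-m+1)<2$.

Since $\max\{k,(K-k)/2\}\ge K/3$, the two adversaries together give the bound in Theorem 2.1.

*Centroids.* Split $[K]$ into $k+1$ nonempty blocks. To obtain the comparator, merge blocks by the additive coalescent (Pitman, 1999) until $m$ remain. That is, when there are $n$ groups with sizes $w_a$, merge the pair $\{a,b\}$ with probability $(w_a+w_b)/((n-1)K)$.

Let $v\perp\mathbf 1$ have group averages $x_a$, and let $P$ be the current averaging projection. One merge lowers $\|Pv\|^2$, in expectation, by

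$$\sum_{a<b}\frac{w_a+w_b}{(n-1)K}\cdot\frac{w_aw_b}{w_a+w_b}(x_a-x_b)^2=\frac{\|Pv\|^2}{n-1}.$$

We have $\prod_{n=m+1}^{k+1}\frac{n-2}{n-1}=\frac{m-1}{k}$. So if $v$ is also constant on the original blocks, the average comparator pays $\frac{k-m+1}{k}\|v\|^2$.

The learner's projection has rank at most $k$. It therefore annihilates some nonzero $v$ that is constant on the blocks, and this $v$ is orthogonal to $\mathbf 1$. Scale it to $\|v\|_\infty=1/2$ and play $v+\frac12\mathbf 1$. The learner pays $\|v\|^2\ge1/4$, so $\alpha_{\rm cen}\ge k/(k-m+1)$. This completes the proof of Theorem 2.1. ∎

### 5.2. Other Distortions

Suppose the distortion is bounded by one and has the form $d(x,y)=\|\varphi(x)-\varphi(y)\|^2$ for a map $\varphi$ into a Hilbert space. The loss of a Laplacian $L$ is then $-\sum_{i<j}L_{ij}\,d(v_i,v_j)$. This is linear in $L$ and monotone in the semidefinite order, and its gradient has norm at most $K$. Using this gradient in TMP preserves all the upper bounds.

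This covers objects moving in Euclidean space. It also covers the $L_1$ distortion considered by Rakhlin et al. (2007), by taking $\varphi(x)=\mathbf 1_{[0,x]}\in L^2[0,1]$. The medoid adversaries use only binary coordinates, so $\Theta(K/(k-m+1))$ is the optimal medoid ratio for $L_1$ as well.

The triangle inequality alone would not suffice. For $m=K/2$ and $k=\lfloor3K/4\rfloor$, the ratios above are bounded by a constant. A high-girth construction shows that this fails for general metrics.

**Proposition 5.1** *Suppose the environment may choose any metric $d^t\le1$ on $[K]$, and the loss is $\sum_id^t(i,\pi^t(i))$. For infinitely many $K$, the price of determinism with $m=K/2$ and $k=\lfloor3K/4\rfloor$ is $\Omega(\log K/\log\log K)$.*

*Proof.* For every $D\ge3$ there is a $D$-regular graph of girth at least $2D$ on $K\le D^{O(D)}$ vertices (Erdős & Sachs, 1963). Passing to a double cover makes it bipartite. Its edges then split into $D$ perfect matchings, each of which defines a comparator in $\Pi_{K/2}$.

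Given $\pi$, at most one path of length less than $D$ joins a moved object $i$ to $\pi(i)$. Delete an edge from each such path, and play $d=\min\{1,\mathrm{dist}/D\}$, with distances taken in the remaining graph. Every moved object costs one, so the learner pays at least $K/4$. At most $K$ edges were deleted, so the average matching pays at most $(K/2+K)/D$. The ratio is at least $D/6$. ∎

### 5.3. Graph Coarsening

Aggregation multigrid asks for a small partition whose piecewise constant vectors approximate every vector of low energy (Napov & Notay, 2011). Theorem 3.1 provides one for every graph, with size governed by the heat trace.

**Corollary 5.2** *Let $L$ be a connected Laplacian, $\tau>0$ and $0<\epsilon\le1$. One can efficiently partition the vertices into at most $(1+\epsilon)\operatorname{tr}e^{-\tau L}$ parts, not necessarily connected, so that*

$$\|v-P_\pi v\|^2\le O(\tau/\epsilon)\,v^\top Lv\qquad\text{for all }v .$$

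*Proof.* The matrix $P=e^{-\tau L}$ lies in $\mathcal P_m$ for $m=\operatorname{tr}P$, and $I-P\preceq\tau L$. Apply Theorem 3.1(b) with $k=\lfloor(1+\epsilon)m\rfloor$. If $k\ge K$, use singletons. ∎

Theorem 4.1 also sharpens restricted invertibility for Laplacians. Take $\sigma$ to be the identity and let $x$ vanish on the prototypes. We find that deleting at most $k$ rows and columns leaves a matrix with smallest eigenvalue $\Omega((\lambda_1+\dots+\lambda_{k+1})/n)$.

For instance, if $\lambda_{n/2+1}\ge1$ and $k=(1/2+\epsilon)n$ with $\epsilon\le1/4$, this is $\Omega(\epsilon)$. The theorem of Spielman and Srivastava (2012), which applies to all positive semidefinite matrices, gives $\Omega(\epsilon^2)$. Related vertex selection problems, with guarantees in the nuclear norm, are studied by Fornace and Lindsey (2025).

## 6. Conclusions

An online clustering algorithm that must show its map pays a factor of order $K/(k-m+1)$ with medoids and $k/(k-m+1)$ with centroids. The lower bounds come from simple adversaries. The upper bounds come from rounding a relaxed clustering without looking at the data, which can be done efficiently.

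The constants in our rounding theorems are large, and we have not tried to optimize them. The algorithm attaining the exact ratio $m$ enumerates clusterings, and we do not know whether an efficient one can match it. The exact ratios for general $k>m$ also remain open.
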